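# Importance sampling and the Metropolis algorithm for product measures: a comparison at every sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bassetti and Diaconis found in examples that the Metropolis algorithm tends to match or beat importance sampling driven by the same Markov chain. We prove a general form of this for product measures on finite sets, when the chain redraws one random coordinate at each step. Both algorithms start in stationarity and are judged by their worst mean absolute error over functions bounded by one. At every sample size, the Metropolis error is determined up to absolute constants by the distribution of a maximum of one-coordinate importance weights. If no marginal of the target has an atom above $1-\kappa$, this error is at most $C\kappa^{-1/2}$ times that of importance sampling, self-normalized or not. The factor $\kappa^{-1/2}$ is optimal for the self-normalized estimate. For independent proposals and a target with no atom above $1/2$, the errors all have the same order. On the hypercube we find the exact exponential rate by which importance sampling loses.

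## 1. Introduction

Fix strictly positive probabilities $\pi$ and $\sigma$ on a finite set $\mathcal X$, and a Markov chain $K$ that is reversible for $\sigma$. Put $w=\pi/\sigma$. The problem is to estimate $\mu=\pi(f)=\sum_x f(x)\pi(x)$ from $N$ steps driven by $K$.

*Metropolis.* Propose a move from $x$ to $y$ using $K$, and accept it with probability $\min(1,w(y)/w(x))$. The resulting chain $M$ is reversible for $\pi$. A stationary run $Y_1,\dots,Y_N$ gives
$$\hat\mu_M=\frac1N\sum_{j=1}^N f(Y_j).$$

*Importance sampling.* A stationary run $X_1,\dots,X_N$ of $K$ gives the unbiased and the self-normalized estimates
$$\hat\mu_I=\frac1N\sum_{j=1}^N w(X_j)f(X_j),\qquad \tilde\mu_I=\frac{\sum_j w(X_j)f(X_j)}{\sum_j w(X_j)}.$$

Bassetti and Diaconis [1] compared these methods by computing variances of particular functions. They treated a walk on the hypercube, independent proposals, and monotone lattice paths. Metropolis was usually as good, and sometimes exponentially better. This cannot be true function by function, since they also found a rare event for which importance sampling wins exponentially [1, Remark 3.11]. We show that it is true for the worst bounded function, in a class of chains containing all three examples. Set
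$$e_M=\max_{|f|\le1}E|\hat\mu_M-\mu|,\qquad e_I=\max_{|f|\le1}E|\hat\mu_I-\mu|,\qquad \tilde e_I=\max_{|f|\le1}E|\tilde\mu_I-\mu|.$$
Let $v_M$ and $v_I$ be the largest variances of $\hat\mu_M$ and $\hat\mu_I$ over $|f|\le1$.

*Product chains.* Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, $\pi=\bigotimes\pi_i$ and $\sigma=\bigotimes\sigma_i$, with arbitrary factors. Put $w_i=\pi_i/\sigma_i$. The chain $K$ picks coordinate $i$ with probability $\alpha_i>0$ and redraws it from $\sigma_i$. Write $\alpha_*=\min_i\alpha_i$. The case $d=1$ is independence sampling.

Let $\xi,\xi'$ be independent draws from $\pi$, and define
$$W_i=\frac{\max(w_i(\xi_i),w_i(\xi_i'))}{\alpha_i}\,1_{\{\xi_i\ne\xi_i'\}},\qquad W=\max_i W_i. \tag{1.1}$$
For a random variable $V\ge0$, let $\Lambda_N(V)$ be the unique positive solution $\lambda$ of
$$\lambda=E\min\Big(1,\frac{V}{N\lambda}\Big), \tag{1.2}$$
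with $\Lambda_N(0)=0$. We abbreviate $\Lambda_N(w(\xi))$ to $\Lambda_N(w)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$.

**Theorem 1.1.** *For every product chain and every $N\ge1$, the following hold.*

(a) $\;c\,\Lambda_N(W)\le e_M\le4\,\Lambda_N(W)$.

(b) *Suppose that $\pi_i(a)\le1-\kappa$ for all $i$ and $a$, where $\kappa>0$. Then*
$$e_M\le C\kappa^{-1/2}\min(e_I,\tilde e_I).$$
*If also $N\ge1/\alpha_*$, then $v_M\le C\kappa^{-1}v_I$.*

(c) *Suppose that $\pi(x)\le1/2$ for all $x$. Then*
$$c\,\Lambda_N(w)\le\tilde e_I\le2e_I\le8\,\alpha_*^{-1/2}\Lambda_N(w).$$

Roughly, $\Lambda_N(V)$ becomes small once $N$ exceeds the typical values of $V$. So Metropolis pays for the *maximum* of the coordinate weights, while importance sampling pays for their *product*. This accounts both for the exponential gap on the hypercube and for the tie with independent proposals. The constants do not depend on the dimension, the alphabets, the weights or the scan probabilities. The factor $\kappa^{-1/2}$ cannot be improved for $\tilde e_I$, and (b) fails for general targets (Examples 3.6 and 3.7). We have not optimized the constants, and we do not treat non-stationary starts.

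Earlier comparisons are mostly asymptotic or restricted to independent proposals. Liu [13] diagonalized the independence sampler. For that sampler, Deligiannidis and Lee [7] proved that $\tilde\mu_I$ never has larger asymptotic variance than $\hat\mu_M$. Theorem 1.1(b) limits how much this advantage can be worth in the worst case, at any $N$. Franks and Vihola [9] compared asymptotic variances for general reversible chains. Their constants are $\max w$ and $\min w$, which can be exponentially large and small in $d$. The bias and the law of a single output are compared in [6] and [12].

The results closest to ours concern sample size. Chatterjee and Diaconis [5] showed that importance sampling with independent draws needs about $\exp\pi(\log w)$ of them, when $\log w$ is concentrated. Brown [3] uses the same error criterion as we do. For the independence sampler started from its proposal, he characterizes when the error tends to zero and finds its logarithmic cutoff profile. For general chains, Rudolf and Schweizer [16] bound the mean absolute error from above under a spectral gap. What Theorem 1.1 adds is two-sided bounds at every accuracy and a dimension-free comparison for dependent proposals.

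Section 2 bounds the errors by a Dirichlet form. Its main point is a lower bound for the self-normalized estimate. Section 3 proves Theorem 1.1 and extends the comparison to other coordinate updates. Sections 4 and 5 return to the examples of [1].

## 2. Error computation

Let $P$ be reversible for a probability $\nu>0$ on $\mathcal X$, and let $X_1,\dots,X_N$ be a stationary run. In this section $w=\pi/\nu$, and
$$\hat\mu(f)=\frac1N\sum_j (wf)(X_j),\qquad Z=\hat\mu(1),\qquad\tilde\mu(f)=\hat\mu(f)/Z.$$
Define $e$, $\tilde e$ and $v$ as in the introduction. The choice $(P,\nu)=(K,\sigma)$ is importance sampling. The choice $(M,\pi)$ is Metropolis, for which $e=\tilde e$. Since $\tilde\mu(f)-\mu=\hat\mu(f)-\mu+\tilde\mu(f)(1-Z)$, we always have
$$\tilde e\le2e. \tag{2.1}$$

Call $P$ *positive* if its eigenvalues are nonnegative. Put
$$\Gamma g(x)=\sum_yP(x,y)(g(y)-g(x))^2,\qquad \mathcal E(g)=\tfrac12\nu(\Gamma g),\qquad\|g\|_N^2=\nu(g^2)+N\mathcal E(g).$$
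With the seminorm $\operatorname{dev}(g)=\pi(|g-\pi(g)|)$, let
$$\mathcal B=\{g:\ |g|\le1,\ N\mathcal E(g)\le1\},\qquad\Delta=\max_{g\in\mathcal B}\operatorname{dev}(g).$$
By homogeneity,
$$\operatorname{dev}(g)\le\Delta\max\big(\|g\|_\infty,\sqrt{N\mathcal E(g)}\big). \tag{2.2}$$
Controlling a function jointly by its energy and its supremum is the idea behind weak Poincaré inequalities [15].

**Proposition 2.1.** (a) *For every reversible $P$,*
$$e\le\sqrt2\max_{g\in\mathcal B}\pi(|g-\nu(g)|),\qquad \sqrt v\le\max\{\pi(|g-\nu(g)|):\ \nu(g^2)\le1,\ N\mathcal E(g)\le2\}.$$

(b) *If $P$ is positive, then $\operatorname{dev}(g)\le3\sqrt v\,\|g-\nu(g)\|_N$ for every $g$.*

(c) *If $P$ is positive, then $\tilde e\ge c\Delta$.*

The proof is by duality. For a function $H$ of the run, set
$$TH(x)=\frac1N\sum_{j=1}^NE[H\mid X_j=x].$$
Then $E[H\cdot N^{-1}\sum_jh(X_j)]=\nu(h\,TH)$ for every $h$. The choices $h=wf-\mu$ and $h=w(f-\mu)$ give
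$$E[H(\hat\mu(f)-\mu)]=\pi\big(f\,(TH-\nu(TH))\big), \tag{2.3}$$
$$E[HZ(\tilde\mu(f)-\mu)]=\pi\big(f\,(TH-\pi(TH))\big). \tag{2.4}$$
Maximizing (2.4) over $|f|\le1$ shows that
$$\operatorname{dev}(TH)\le\tilde e\,\|HZ\|_\infty. \tag{2.5}$$

**Lemma 2.2.** *We have $\|TH\|_\infty\le\|H\|_\infty$, $\nu((TH)^2)\le EH^2$ and $N\mathcal E(TH)\le2EH^2$.*

*Proof.* The first two bounds follow from Jensen's inequality. For the third, note that
$$\sum_{j,k=1}^N\beta^{|j-k|}\le\frac{2N}{1-\beta}\qquad(-1\le\beta<1).$$
For $\beta\ge0$ this is a geometric series. For $\beta<0$ the sum is $N+2\sum_{k=1}^{N-1}(N-k)\beta^k\le N$.

Put $g=TH$ and $h=g-Pg$. Expanding in eigenfunctions gives $E(\sum_jh(X_j))^2\le2N\mathcal E(g)$. Hence
$$\mathcal E(g)=\nu(h\,TH)=E\Big[H\cdot\frac1N\sum_jh(X_j)\Big]\le\big(2EH^2\cdot\mathcal E(g)/N\big)^{1/2}.\qquad\square$$

Next we use the forward and backward martingales of Lyons and Zheng [14]. Given $g$, let
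$$F_j=\sum_{k=2}^j\big(g(X_k)-Pg(X_{k-1})\big),\qquad F_j'=\sum_{k=j}^{N-1}\big(g(X_k)-Pg(X_{k+1})\big).$$
Then $F$ is a martingale, and by reversibility $F'$ is a martingale in reversed time. Both have second moments at most $2N\mathcal E(g)$. Define
$$S_g=Pg(X_1)+Pg(X_N)+\sum_{k=1}^N(g-Pg)(X_k).$$
Collecting terms shows that, for every $j$,
$$S_g=(g+Pg)(X_j)+(F_N-F_j)+(F_1'-F_j'). \tag{2.6}$$
The last two terms have mean zero given $X_j$. Therefore
$$TS_g=g+Pg. \tag{2.7}$$

Call a set $A$ *rare* if the run visits it with probability at most $1/2$. If the run misses $A$, then $\tilde\mu(1_A)=0$. So a rare set has $\pi(A)\le2\tilde e$, and
$$\operatorname{dev}(g)\le4\tilde e\,\|g\|_\infty\quad\text{if $g$ vanishes off a rare set.} \tag{2.8}$$

**Lemma 2.3.** *For every $g$, $\operatorname{dev}(g)\le4\tilde e\,\|g\|_\infty+12\Delta\|g\|_N$.*

*Proof.* We first derive a maximal inequality of Kipnis–Varadhan type [10]. By (2.6), the quantity $2g(X_j)-F_j-F_j'-(g-Pg)(X_j)$ does not depend on $j$. Thus
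$$\max_j|g(X_j)|\le|g(X_1)|+\max_j|F_j|+\max_j|F_j'|+\max_j|g-Pg|(X_j).$$
Use Doob's inequality and $(g-Pg)^2\le\Gamma g$. The right side has $L^2$ norm at most
$$\nu(g^2)^{1/2}+5\sqrt{2N\mathcal E(g)}\le\sqrt{51}\,\|g\|_N.$$
So $\{|g|>12\|g\|_N\}$ is rare. Truncate $g$ at $\pm12\|g\|_N$, which does not increase its energy. Apply (2.2) to the truncation and (2.8) to the remainder. $\square$

To use (2.5), we need to truncate $S_g$. This works when the energy of $g$ seen from *every* starting point is bounded. Put
$$\rho=1-\frac1{2N},\qquad G=\sum_{j\ge0}\rho^jP^j,\qquad\|g\|_*=\max\big(\|g\|_\infty,\|G\Gamma g\|_\infty^{1/2}\big).$$
Note that $G1=2N$, that $\rho^j\ge1/2$ for $j\le N$, and that $\nu(G\Gamma g)=4N\mathcal E(g)$.

**Lemma 2.4.** *For each $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. If $P$ is positive and $\|g\|_*\le1$, then $\operatorname{dev}(g)\le C_\eta\tilde e+\eta\Delta$.*

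*Proof.* The increments $d_k$ of $F$ satisfy $|d_k|\le2$ and
$$E\Big[\sum_{k>j}d_k^2\Bigm|X_1,\dots,X_j\Big]\le2G\Gamma g(X_j)\le2.$$
Hence
$$E\Big(\sum_kd_k^2\Big)^2=\sum_kEd_k^4+2\sum_jE\Big[d_j^2\sum_{k>j}d_k^2\Big]\le16.$$
Burkholder's inequality $EF_N^4\le CE(\sum d_k^2)^2$ [4], together with (2.6) at $j=1$, gives $ES_g^4\le C$.

For $L\ge1$ let $H=S_g1_{\{|S_g|\le L,\ Z\le L\}}$ and $R=S_g-H$. By (2.5), $\operatorname{dev}(TH)\le L^2\tilde e$. Since $EZ=1$, the event $\{R\ne0\}$ has probability at most $C/L$. Cauchy–Schwarz then gives $ER^2\le CL^{-1/2}$, so $\|TR\|_N\le CL^{-1/4}$ by Lemma 2.2. Also $\|TR\|_\infty\le2+L$ by (2.7). Applying Lemma 2.3 to $TR$ yields
$$\operatorname{dev}(g+Pg)\le CL^2\tilde e+CL^{-1/4}\Delta. \tag{2.9}$$

It remains to remove $P$. The function $r=(g-Pg)/2$ has $|r|\le1$ and $r^2\le\Gamma g/4$. So
$$\Gamma r\le2(r^2+Pr^2)\le\tfrac12(\Gamma g+P\Gamma g).$$
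As $G$ commutes with $P$, this gives $\|r\|_*\le1$. By induction, (2.9) applies to every $r_j=((I-P)/2)^jg$. Now
$$g=\frac12\sum_{j<k}(r_j+Pr_j)+r_k.$$
Positivity gives $\|r_k\|_N\le2^{-k}\|g\|_N\le2^{1-k}$. By (2.9) and Lemma 2.3,
$$\operatorname{dev}(g)\le(CkL^2+4)\,\tilde e+(CkL^{-1/4}+24\cdot2^{-k})\,\Delta.$$
Choose $k$ and then $L$ large enough. $\square$

The last lemma reduces to this case by discarding a rare set, in the spirit of the Calderón–Zygmund decomposition.

**Lemma 2.5.** *Every $g\in\mathcal B$ agrees off a rare set with a function $g_0$ such that $|g-g_0|\le1$ and $\|g_0\|_*\le9$.*

*Proof.* Let $U=G\Gamma g$. Then $U\ge\rho PU$ and $\nu(U)\le4$. So $\rho^{j-1}U(X_j)$ is a nonnegative supermartingale, and it exceeds $8$ with probability at most $1/2$. Hence $\{U>16\}$ is rare. Put
$$u=\min(U/16,2),\qquad\chi=(u-1)_+,\qquad g_0=(1-\chi)g.$$
Only the bound on $G\Gamma g_0$ needs proof.

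The function $a=u-\rho Pu$ is nonnegative, and $Ga=u$. Moreover,
$$\Gamma u=P(u^2)-u^2+2u(u-Pu)\le(1-\rho)P(u^2)-(I-\rho P)(u^2)+4a.$$
Applying $G$ gives $G\Gamma\chi\le G\Gamma u\le4-u^2+4u\le8$.

Next,
$$g_0(y)-g_0(x)=(1-\chi(x))(g(y)-g(x))-g(y)(\chi(y)-\chi(x)).$$
Since $\chi=1$ on $\{U\ge32\}$, it follows that $\Gamma g_0\le2\cdot1_{\{U<32\}}\Gamma g+2\Gamma\chi$. Stopping the chain on its first visit to $\{U<32\}$ shows that $G(1_{\{U<32\}}\Gamma g)\le32$. Thus $G\Gamma g_0\le80$. $\square$

*Proof of Proposition 2.1.* For (a), take $H$ in (2.3) to be the sign of $\hat\mu(f)-\mu$, or this difference normalized in $L^2$. Then apply Lemma 2.2.

For (b), let $\bar g=g-\nu(g)$ and $u=(I+P)^{-1}\bar g$. Positivity gives $\mathcal E(u)\le\mathcal E(g)$. By (2.6) at $j=1$ and (2.7), we have $ES_u^2\le2\|\bar g\|_N^2$ and $TS_u=\bar g$. So (2.3) gives $\pi(|\bar g|)\le\sqrt{2v}\,\|\bar g\|_N$. Finally, $\operatorname{dev}(g)\le2\pi(|\bar g|)$.

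For (c), let $g\in\mathcal B$ attain $\Delta$. Use Lemma 2.5, (2.8), and Lemma 2.4 with $\eta=1/18$:
$$\Delta\le4\tilde e+9\operatorname{dev}(g_0/9)\le C\tilde e+\Delta/2.\qquad\square$$

## 3. Product chains

We begin with the functional (1.2), which is of the type used by Klass [11] for sums of independent variables. All random variables $V$ below take finitely many values, and $0/0=0$.

**Lemma 3.1.** *Let $\lambda=\Lambda_N(V)$ and $a\ge1$.*

(a) *If a random variable $0\le h\le1$ vanishes where $V$ does and $NE[h^2/V]\le1$, then $Eh\le5\lambda/4$.*

(b) *If $\Pr(V>s)\le a\Pr(V'>s)$ for all $s\ge0$, then $\lambda\le a\Lambda_N(V')$. Also $\Lambda_N(aV)\le\sqrt a\,\lambda$.*

(c) *For $t>0$, $\Pr(V\ge N)\le\lambda\le\Pr(V>t)+\sqrt{t/N}$.*

(d) *If $V=b$ with probability $q$ and $V=0$ otherwise, then $\lambda=\min(q,\sqrt{qb/N})$.*

*Proof.* We may assume $\lambda>0$. For (a), take expectations in
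$$h\le\min\Big(1,\frac V{N\lambda}\Big)+\frac{N\lambda h^2}{4V}.$$
The right side of (1.2) is nonincreasing in $\lambda$. So $\lambda\le\varepsilon$ exactly when $E\min(1,V/(N\varepsilon))\le\varepsilon$, and (b) follows by substitution. For (c), use $\lambda\le1$ and $\lambda\le\Pr(V>t)+t/(N\lambda)$. Part (d) is immediate. $\square$

Now let $K$ and $M$ be the chains of Theorem 1.1. Subscripts on $\mathcal E$ and $\Delta$ indicate the chain. Let $\xi^{(i)}$ be $\xi$ with its $i$th coordinate replaced by $\xi_i'$. If $x$ and $y$ differ only at $i$, then
$$M(x,y)=\frac{\alpha_i\pi_i(y_i)}{\max(w_i(x_i),w_i(y_i))}.$$
Therefore
$$2\mathcal E_M(g)=\sum_iE\,\frac{(g(\xi)-g(\xi^{(i)}))^2}{W_i}. \tag{3.1}$$

Both chains are positive. Indeed, $K$ is an average of orthogonal projections. The chain $M$ is an average of independence samplers acting on single coordinates, and these have nonnegative eigenvalues ([13], [1, Lemma 4.2]). The Efron–Stein inequality gives
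$$\alpha_*\operatorname{Var}_\sigma(g)\le\mathcal E_K(g). \tag{3.2}$$

The upper bounds for Metropolis come from a weighted Poincaré inequality with no dimension factor.

**Lemma 3.2.** *For every $g$,*
$$E\,\frac{(g(\xi)-g(\xi'))^2}{W}\le2\mathcal E_M(g).$$

*Proof.* Enflo's inequality [8] says that for $\Phi:\{\pm1\}^d\to\mathbb R$ and uniform $\epsilon$,
$$E(\Phi(\epsilon)-\Phi(-\epsilon))^2\le\sum_iE(\Phi(\epsilon)-\Phi(\epsilon^{(i)}))^2,$$
where $\epsilon^{(i)}$ has its $i$th sign flipped. In Fourier terms, the two sides are $4\sum_{|S|\text{ odd}}\hat\Phi(S)^2$ and $4\sum_S|S|\hat\Phi(S)^2$.

Condition on the unordered pairs $\{\xi_i,\xi_i'\}$. This fixes every $W_i$. The point $\xi$ is then uniform on a cube, with $\xi'$ as its antipode. Apply Enflo's inequality, divide by $W\ge W_i$, take expectations and use (3.1). $\square$

The lower bounds need test functions built from the individual coordinates. The next lemma distributes a function of a maximum among them.

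**Lemma 3.3.** *Let $V_1,\dots,V_d\ge0$ be independent, with maximum $V$. Let $\varphi:[0,\infty)\to[0,1]$ be nondecreasing, with $\varphi(0)=0$. There are nondecreasing functions $0\le\varphi_i\le\varphi$ such that*
$$\sum_iE\frac{\varphi_i(V_i)^2}{V_i}=E\frac{\varphi(V)^2}{V},\qquad E\min\Big(1,\Big(\sum_i\varphi_i(V_i)^2\Big)^{1/2}\Big)\ge\frac12E\varphi(V).$$

*Proof.* Let $J$ be the first index at which the maximum is attained. Set
$$\varphi_i(s)^2=\varphi(s)^2\Pr(V_j<s\text{ for }j<i,\ \ V_j\le s\text{ for }j>i).$$
Put $z_i=\varphi(V_i)^21_{\{J=i\}}$ and $\zeta_i=\varphi_i(V_i)^2$. Then $\sum z_i=\varphi(V)^2$ and $\zeta_i=E[z_i\mid V_i]$, which gives the identity.

For $t>0$ let $q_i=E\min(1,\zeta_i/t)$. Subadditivity and conditional Jensen give
$$E\min\Big(1,\sum z_i/t\Big)\le\min\Big(1,\sum q_i\Big).$$
The $\zeta_i$ are independent, so
$$E\min\Big(1,\sum\zeta_i/t\Big)\ge1-\prod(1-q_i)\ge\frac12\min\Big(1,\sum q_i\Big).$$
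Thus $E\min(t,\sum\zeta_i)\ge\frac12E\min(t,\sum z_i)$ for all $t>0$. Integrate using
$$\min(1,\sqrt s)=\frac12\min(1,s)+\frac14\int_0^1\min(t,s)\,t^{-3/2}\,dt.\qquad\square$$

From now on, let
$$V_i=\frac{w_i(\xi_i)}{\alpha_i}1_{\{\xi_i\ne\xi_i'\}},\qquad V=\max_iV_i.$$
Exchanging $\xi$ and $\xi'$ shows that
$$\Pr(W>s)\le2\Pr(V>s). \tag{3.3}$$

**Lemma 3.4.** *Let $\varphi$ be as in Lemma 3.3.*

(a) *There is a random function $g$ with $|g|\le1$ such that*
$$E\,\mathcal E_M(g)\le E[\varphi(W)^2/W],\qquad E\operatorname{dev}(g)\ge c\,E\varphi(W).$$

(b) *If all $\pi_i(a)\le1-\kappa$, there is a random function $g$ with $|g|\le1$ such that*
$$E\,\mathcal E_K(g)\le E[\varphi(V)^2/V],\qquad E\operatorname{dev}(g)\ge c\sqrt\kappa\,E\varphi(V).$$

*Proof.* Take functions $u_i\ge0$ on $\mathcal X_i$, independent standard normals $z_{i,a}$, and an independent uniform angle $\vartheta$. Define
$$g(x)=\sin\Big(\vartheta+\sum_iz_{i,x_i}u_i(x_i)\Big),\qquad s(x,y)^2=\sum_{i:\,x_i\ne y_i}\big(u_i(x_i)^2+u_i(y_i)^2\big).$$
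Then $E(g(x)-g(y))^2\le s(x,y)^2$.

Averaging over $\vartheta$ shows that $E|g(x)-g(y)|$ is a fixed positive multiple of $E|\sin(sz/2)|$, where $s=s(x,y)$ and $z$ is standard normal. This expectation is at least $cs$ for $s\le1$. It is also at least $E\sin^2(sz/2)=(1-e^{-s^2/2})/2$ for every $s$. Since $2\operatorname{dev}(g)$ bounds the average of $|g(x)-g(y)|$ under $\pi\otimes\pi$,
$$E\operatorname{dev}(g)\ge c\,E\min(1,s(\xi,\xi')). \tag{3.4}$$

For (a), apply Lemma 3.3 to the $W_i$ and take $u_i=\varphi_i(w_i/\alpha_i)$. When $\xi_i\ne\xi_i'$, monotonicity gives
$$\varphi_i(W_i)^2\le u_i(\xi_i)^2+u_i(\xi_i')^2\le2\varphi_i(W_i)^2.$$
The claims follow from (3.1) and (3.4).

For (b), apply Lemma 3.3 to the $V_i$ and take $u_i=\sqrt\kappa\,\varphi_i(w_i/\alpha_i)$. Then $s(\xi,\xi')^2\ge\kappa\sum\varphi_i(V_i)^2$, and (3.4) gives the bound on the deviation. For the energy,
$$E\,\mathcal E_K(g)\le\sum_i\alpha_i\sigma_i(u_i^2)\le\sum_{i,a}\alpha_i\sigma_i(a)(1-\pi_i(a))\,\varphi_i\Big(\frac{w_i(a)}{\alpha_i}\Big)^2=\sum_iE\frac{\varphi_i(V_i)^2}{V_i}.\qquad\square$$

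*Proof of Theorem 1.1.* (a) If $W=0$ almost surely, then $\mathcal X$ is a point and there is nothing to prove. Otherwise let $\lambda=\Lambda_N(W)$.

Suppose $|g|\le1$ and $N\mathcal E_M(g)\le1$. By Lemma 3.2, we can apply Lemma 3.1(a) to $h=|g(\xi)-g(\xi')|/2$. Since $\operatorname{dev}(g)\le2Eh$, we get $\Delta_M\le5\lambda/2$.

Conversely, take $\varphi(s)=\min(1,s/(N\lambda))$. Then $E\varphi(W)=\lambda$ and $E[\varphi(W)^2/W]\le1/N$. For the function $g$ of Lemma 3.4(a), inequality (2.2) gives
$$c\lambda\le E\operatorname{dev}(g)\le\Delta_M\Big(1+E\sqrt{N\mathcal E_M(g)}\Big)\le2\Delta_M.$$
Thus
$$c\Lambda_N(W)\le\Delta_M\le\tfrac52\Lambda_N(W). \tag{3.5}$$
Parts (a) and (c) of Proposition 2.1, with $\nu=\pi$, finish the proof.

(b) The same lower bound argument with Lemma 3.4(b), followed by (3.3) and Lemma 3.1(b), gives
$$\Delta_K\ge c\sqrt\kappa\,\Lambda_N(V)\ge\tfrac c2\sqrt\kappa\,\Lambda_N(W). \tag{3.6}$$
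Proposition 2.1(c) and (2.1) give $2e_I\ge\tilde e_I\ge c\Delta_K$. With (a), this proves the first claim.

For the variances, let $\pi(g^2)\le1$ and $N\mathcal E_M(g)\le2$, and put $h=|g(\xi)-g(\xi')|$. Cauchy–Schwarz and Lemma 3.2 give
$$\operatorname{dev}(g)^2\le(Eh)^2\le E\Big[h^2\Big(1+\frac NW\Big)\Big]\,E\frac W{W+N}\le6E\min(1,W/N).$$
By Proposition 2.1(a) and (3.3), $v_M\le12m$, where $m=E\min(1,V/N)$.

Now apply Lemma 3.4(b) with $\varphi(s)=\min(1,s/N)$. The resulting $g$ has $N\,E\mathcal E_K(g)\le m$ and $E\operatorname{dev}(g)\ge c\sqrt\kappa\,m$. If $N\alpha_*\ge1$, then $\|g-\sigma(g)\|_N^2\le2N\mathcal E_K(g)$ by (3.2). Proposition 2.1(b) gives $c\sqrt\kappa\,m\le3\sqrt{2mv_I}$. Hence $v_I\ge c\kappa m\ge c\kappa v_M/12$, for a new constant $c$.

(c) Positivity gives $\mathcal E_K(g)\le\operatorname{Var}_\sigma(g)$, and the right side is the Dirichlet form of independent draws from $\sigma$. Regard $\mathcal X$ as a single coordinate and apply the first inequality of (3.6) with $\kappa=1/2$:
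$$\Delta_K\ge c\,\Lambda_N\big(w(\xi)1_{\{\xi\ne\xi'\}}\big)\ge\tfrac c2\Lambda_N(w).$$
The last step uses Lemma 3.1(b) and $\Pr(\xi'\ne\xi\mid\xi)\ge1/2$. Proposition 2.1(c) gives the lower bound.

For the upper bound, let $|g|\le1$ and $N\mathcal E_K(g)\le1$. By (3.2), Lemma 3.1(a) applies to $h=|g(\xi)-\sigma(g)|/2$ and the variable $w(\xi)/\alpha_*$. Proposition 2.1(a) and Lemma 3.1(b) give
$$e_I\le4\Lambda_N(w/\alpha_*)\le4\alpha_*^{-1/2}\Lambda_N(w).\qquad\square$$

The comparison survives if coordinates are updated by other chains, provided that the level sets of each $w_i$ are well connected. With $d=1$, the following statement needs no product structure.

**Corollary 3.5.** *Let $K$ pick coordinate $i$ with probability $\alpha_i$ and update it by a positive chain $K_i$ that is reversible for $\sigma_i$. Suppose that all $\pi_i(a)\le1-\kappa$. Let $\gamma\in(0,1]$ be such that*
$$\sum_{a,b\in A}\sigma_i(a)K_i(a,b)(g(a)-g(b))^2\ge\gamma\sum_{a,b\in A}\sigma_i(a)\sigma_i(b)(g(a)-g(b))^2$$
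*for all $i$, all $g$ and all sets $A=\{w_i>t\}$ with $t\ge0$. Then, for every $N$,*
$$e_M\le C(\kappa\gamma)^{-1/2}\min(e_I,\tilde e_I).$$

*Proof.* Let $K^\circ,M^\circ$ be the chains of Theorem 1.1. Positivity of the $K_i$ shows that $K$ is positive and that $\mathcal E_K\le\mathcal E_{K^\circ}$. Thus $\Delta_K\ge\Delta_{K^\circ}$.

In coordinate $i$, Metropolis gives the edge $(a,b)$ the weight
$$\sigma_i(a)K_i(a,b)\min(w_i(a),w_i(b))=\sigma_i(a)K_i(a,b)\int_0^\infty1_{\{w_i(a)>t,\ w_i(b)>t\}}\,dt.$$
Integrating the hypothesis gives $\mathcal E_M\ge\gamma\mathcal E_{M^\circ}$, so $\Delta_M\le\gamma^{-1/2}\Delta_{M^\circ}$. Combine (3.5), (3.6), Proposition 2.1 and (2.1). $\square$

**Example 3.6.** The factor $\kappa^{-1/2}$ is needed for $\tilde e_I$. Take $d=1$, $\sigma$ uniform on $\{0,1\}$, and $\pi(1)=\kappa\le1/2$. Let $N\ge\kappa^{-2}$. Theorem 1.1(a) and Lemma 3.1(d) give $e_M\asymp\sqrt{\kappa/N}$.

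If the sample has $n_0$ zeros and $n_1$ ones, the self-normalized estimate of $\pi(1)$ has error
$$\frac{\kappa(1-\kappa)(n_1-n_0)}{(1-\kappa)n_0+\kappa n_1}.$$
Its absolute value is at most $4\kappa|n_1-n_0|/N$ when $n_0\ge N/4$. The complementary event has probability at most $4/N$. Hence $\tilde e_I\le16\kappa/\sqrt N$.

**Example 3.7.** Some condition on the target is needed; see [9] for related examples. On $\{0,1\}^d$ with $d$ even, let $\sigma$ be uniform and $\alpha_i=1/d$. Write $|x|$ for the number of ones. Let $\pi$ be proportional to $\delta\le1$ on the layer $|x|=d/2$, and to $1$ elsewhere.

Then $w\le2$, so (3.2) and Proposition 2.1(a) give $e_I\le2\sqrt{d/N}$. The Metropolis run avoids the middle layer with probability at least $1-N\delta$. Taking $f=\operatorname{sign}(|x|-d/2)$ gives $e_M\ge1-N\delta$, and $\delta$ is arbitrary.

## 4. The hypercube

As in [1, Section 3], let $\mathcal X=\{0,1\}^d$, $\pi_i(1)=\theta$, $\sigma_i(1)=p$ and $\alpha_i=1/d$, with $0<p,\theta<1$. Put
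$$D(y\|p)=y\log\frac yp+(1-y)\log\frac{1-y}{1-p}.$$

**Proposition 4.1.** (a) *Let $b=\max\big(\frac\theta p,\frac{1-\theta}{1-p}\big)$ and $q=1-(\theta^2+(1-\theta)^2)^d$. Uniformly in $p$, $\theta$, $d$ and $N$,*
$$e_M\asymp\min\big(q,\sqrt{qbd/N}\big).$$

(b) *Fix $p\ne\theta$. For all large $d$ and all $N$, both $e_I$ and $\tilde e_I$ are comparable to $\Lambda_N(w)$, with constants depending only on $p$ and $\theta$.*

(c) *Fix $p\ne\theta$ and $a>0$, and let $N=\lceil e^{ad}\rceil$. As $d\to\infty$, $-d^{-1}\log e_M\to a/2$, while $-d^{-1}\log e_I$ and $-d^{-1}\log\tilde e_I$ both tend to*
$$R(a)=\min_{0\le y\le1}\Big\{D(y\|\theta)+\tfrac12\big(a-D(y\|p)\big)_+\Big\}.$$

*Proof.* (a) Here $W=bd\,1_{\{\xi\ne\xi'\}}$. Apply Theorem 1.1(a) and Lemma 3.1(d).

(b) Theorem 1.1(c) gives the lower bound, so we need only remove the factor $\sqrt d$ from its upper bound. In this part constants may depend on $p$ and $\theta$. By symmetry assume $p<\theta$, and fix $p<y_0<y_1<\theta$.

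For any $u>0$ and any $h$, we have the standard ground state inequality
$$\mathcal E_K(h)\ge\sigma\big(h^2(1-Ku/u)\big).$$
It follows from $2h(x)h(x')\le h(x)^2u(x')/u(x)+h(x')^2u(x)/u(x')$ and reversibility. For $u(x)=t^{|x|}$ and $y=|x|/d$,
$$1-Ku/u=(t-1)\big(y(1-p)/t-(1-y)p\big).$$
For a fixed $t>1$ close enough to $1$, this is at least $c$ whenever $y\ge y_0$.

Let $|g|\le1$ and $N\mathcal E_K(g)\le1$. Put $\bar g=g-\sigma(g)$, so that $\sigma(\bar g^2)\le d/N$ by (3.2). Let $\chi$ be $0$ for $y\le y_0$, $1$ for $y\ge y_1$, and linear in between. With $A=\{y\ge y_1\}$,
$$\sigma(\bar g^21_A)\le C\mathcal E_K(\chi\bar g)\le C\big(\mathcal E_K(g)+d^{-2}\sigma(\bar g^2)\big)\le C/N.$$
Lemma 3.1(a) gives $\pi(|\bar g|1_A)\le C\Lambda_N(w)$.

Let $w_A=\min_Aw$. Since $w$ increases with $|x|$, we have $w\le w_A$ off $A$. For large $d$, $\pi(A^c)\le1/d$. Cauchy–Schwarz and Lemma 3.1(b), (d) then give
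$$\pi(|\bar g|1_{A^c})\le\min\big(2,\sqrt{w_A\pi(A^c)d/N}\big)\le2\min\big(1,\sqrt{w_A/N}\big)\le4\Lambda_N(w).$$
Now apply Proposition 2.1(a).

(c) The Metropolis rate follows from (a). Let $P_k$ and $Q_k$ be the masses of $\{|x|=k\}$ under $\pi$ and $\sigma$, and put
$$\lambda_k=P_k\min\big(1,(NQ_k)^{-1/2}\big).$$
By Lemma 3.1(d), $\lambda_k=\Lambda_N(w1_{\{|x|=k\}})$. Substitution in (1.2) shows that $\max_k\lambda_k\le\Lambda_N(w)\le\sum_k\lambda_k$. Stirling's formula gives $\log P_k=-dD(k/d\|\theta)+O(\log d)$ uniformly in $k$, and likewise for $Q_k$. The claim follows from (b). $\square$

**Remark 4.2.** Taking $y=\theta$ gives $R(a)\le\frac12(a-D(\theta\|p))_+<a/2$. So Metropolis is exponentially better at every exponential sample size. Also, $R(a)>0$ exactly when $a>D(\theta\|p)$.

The variance in [1, Remark 3.6] instead suggests the threshold $\log(\theta^2/p+(1-\theta)^2/(1-p))$. For $p=3/4$ and $\theta=7/8$ this is about $0.080$, whereas $D(\theta\|p)$ is about $0.048$. For independent draws, the threshold $D(\theta\|p)$ appears in [5, Example 1.4]. Part (b) shows that using the chain in place of independent draws changes the error by only a constant factor, although its relaxation time is $d$. An exponent of the same form as $R$ occurs in soft covering [17].

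## 5. Independence sampling

Here $d=1$, and the maximum and the product of the weights coincide.

**Proposition 5.1.** *Let $K(x,y)=\sigma(y)$, and suppose that $\pi(x)\le1/2$ for all $x$. Then, for every $N$,*
$$e_M\asymp e_I\asymp\tilde e_I\asymp\Lambda_N(w).$$

*Proof.* Theorem 1.1(c) handles $e_I$ and $\tilde e_I$. For $e_M$, note that
$$\tfrac12\Pr(w(\xi)>s)\le\Pr(W>s)\le2\Pr(w(\xi)>s),$$
and apply Theorem 1.1(a) and Lemma 3.1(b). $\square$

Thus the tie seen for a geometric target in [1, Example 4.6] holds, for the worst bounded function, for all such targets and all proposals. When $\log w$ is concentrated under $\pi$, Lemma 3.1(c) locates the common threshold near $\log N=\pi(\log w)$, in agreement with [5] and [3].

**5.1. Monotone paths.** Let $\pi$ be uniform on monotone lattice paths from $(0,0)$ to $(n,n)$, with $n\ge2$. Let $\sigma$ choose each step by a fair coin until the time $\tau$ at which the path reaches the top or right side. Then $w=2^\tau/\binom{2n}n$. This model is from [1, Section 5.1]; Bousquet-Mélou [2] treats less restricted paths.

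**Proposition 5.2.** *For monotone paths, uniformly in $n\ge2$ and $N$,*
$$e_M\asymp e_I\asymp\tilde e_I\asymp\min\big(1,\,n^{1/4}N^{-1/2}\big).$$

*Proof.* The largest weight is $b=2^{2n-1}/\binom{2n}n\asymp\sqrt n$. It is attained on $\{\tau=2n-1\}$, which has $\pi$-mass
$$2\binom{2n-2}{n-1}\Big/\binom{2n}n=\frac n{2n-1}\ge\frac12.$$
Lemma 3.1(b), (d) give $\Lambda_N(w)\asymp\min(1,\sqrt{b/N})$. Apply Proposition 5.1. $\square$

**Remark 5.3.** The sample size $\sqrt n$ for importance sampling was found in [1] and [5, Example 1.5]. The advantage of Metropolis recorded in [1, Remark 5.10] is over $\hat\mu_I$ applied to the uncentered statistic $\tau$, whose mean is close to $2n$. For the worst bounded function, neither method gains more than a constant factor.
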